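# Optimal Composition for Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi differential privacy (RDP) is applied by adding the parameters of the composed mechanisms order by order and converting the sum to $(\epsilon,\delta)$-differential privacy. The conversion step has been made optimal. We show that the procedure as a whole is not, and we determine what the individual parameters do imply.

For parameters given at any set of orders, we find the exact worst-case RDP curve of the composition. For a single order this yields an advanced composition theorem in closed form. We then find the optimal $\delta$ for $n$ mechanisms and a total budget linear in $n$. It can be exponentially smaller than the best previous bound when finitely many orders are given, and it is smaller by an explicit power of $n$ when a smooth RDP curve is given.

## I. Introduction

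Rényi differential privacy, due to Mironov [1], has become a standard way of accounting for privacy loss. Its central result has two parts: parameters of the same order add under adaptive composition, and the sum converts to an $(\epsilon,\delta)$ guarantee. Mironov also derived from this framework an advanced composition theorem for pure differential privacy.

Later work concentrated on the conversion, and Riess et al. [6] recently proved that it cannot be improved any further. This leaves the addition. The sum forgets that the mechanism consists of many parts, each constrained separately. We ask for the best guarantee that follows from the constraints on the parts, the question that Kairouz et al. [12] answered for $(\epsilon,\delta)$-differential privacy. We obtain three results.

First, we find the exact worst case at the orders that were not reported. If finitely many orders are reported, the worst case between two consecutive ones is the curve of a single mechanism with two outputs. This addresses Mironov's open question on what can be inferred from selected orders.

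Second, we extend the advanced composition theorem from pure differential privacy to RDP of any order. A composition of $n$ mechanisms that are $(\alpha,\epsilon)$-RDP satisfies
$$\Big(\beta,\ n\beta\big(\epsilon/\alpha+\epsilon^2/2\big)\Big)\text{-RDP for all }1<\beta\le\alpha .$$

Third, we determine the optimal $\delta$ at total budget $nt$. The first result gives a Chernoff bound $B_n(t)$, attained at some order $\beta$. Table I compares the optimum with the best bound that any conversion of the summed parameters can give.

| Known about each mechanism | Quantity | Add, then convert optimally | Optimum (this paper) |
|---|---|---|---|
| $(\alpha,\epsilon)$-RDP | parameter at order $\beta<\alpha$ | at least $n\epsilon-1$ | exact, and at most $n\beta(\epsilon/\alpha+\epsilon^2/2)$ |
| finitely many orders, $\beta$ not among them | $\delta$ | $e^{\Omega(n)}B_n(t)$ | $\Theta(n^{-1/2}B_n(t))$ |
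| a smooth RDP curve | $\delta$ | $\Theta(B_n(t))$ | $\Theta(n^{-\gamma}B_n(t))$, with explicit $0<\gamma\le\frac12$ |

*Table I. Summary of results.*

Section II reviews earlier work. Section III defines the closed RDP curve and proves the first result. Sections IV and V prove the second and the third. Section VI treats the basic mechanisms, Section VII proves the comparisons with existing methods, and Section VIII lists open questions.

## II. Composition Theorems and Conversions

**Rényi differential privacy [1].** A mechanism $f$ is $(\alpha,\epsilon)$-RDP if $D_\alpha(f(D)\|f(D'))\le\epsilon$ for all adjacent $D,D'$, where
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log \mathrm E_Q(dP/dQ)^\alpha .$$
Adjacency is symmetric. We use the following facts from [1, Propositions 1, 3, 9 and 10].

- Parameters of the same order add under adaptive composition.
- $(\alpha,\epsilon)$-RDP implies $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.
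- $D_\alpha$ is nondecreasing in $\alpha$.
- $P(S)\le(e^{D_\alpha(P\|Q)}Q(S))^{1-1/\alpha}$ for every event $S$ (probability preservation).

**Conversions.** The second fact was sharpened by Balle et al. [2], Canonne et al. [3] and Asoodeh et al. [4]. Riess et al. [6] proved the optimal rule for a whole curve, as conjectured by Zhu et al. [5]. One may instead convert each mechanism first and then compose trade-off functions [7]. Chen et al. [8] do this for concentrated and Gaussian differential privacy. Section VII shows that both routes are lossy.

**Pure differential privacy.** For $\alpha=\infty$ our questions have known answers. Bun and Steinke [9] showed that $\epsilon$-DP implies $(\beta,\beta\epsilon^2/2)$-RDP. Steinke [10] gave the exact bound, attained by randomized response; see also [11]. The optimal $(\epsilon,\delta)$ guarantee is due to Kairouz et al. [12] and Murtagh and Vadhan [13]. Dong et al. [14] showed that for bounded-range mechanisms, adaptivity changes the optimal guarantee.

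**Sources of the techniques.** Our reduction to two outputs is an instance of Gaussian quadrature for Chebyshev systems, from the Markov–Krein theory of moments [15]. Sason [16] studies sharp bounds on relative entropy under $\chi^2$ constraints, which in our terms concerns $\alpha=2$ and $\beta\to1$. The factor $n^{-1/2}$ for independent sums is due to Bahadur and Ranga Rao [17], and such expansions are used for known mechanisms in [18]. That adaptive control can change the exponent $1/2$ was shown for martingales by Gurel-Gurevich et al. [19] and Armstrong and Zeitouni [20]. Our upper bound builds a supersolution of a Bellman recursion; see [21] for such recursions in privacy accounting.

## III. The Closed RDP Curve

For mutually absolutely continuous $P$ and $Q$, let $\mu$ be the law under $Q$ of the privacy loss $\log(dP/dQ)$. Then $\int e^z\,d\mu=1$. We call any probability measure on $\mathbb R$ with this property a *loss law*, and we call it *binary* if it is supported on exactly two points. Every loss law comes from a mechanism on two inputs, with output distributions $Q=\mu$ and $P=e^z\mu$. Write
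$$m_\mu(s)=\int e^{sz}\,d\mu,\qquad k_\mu=\log m_\mu .$$
Then $k_\mu(0)=k_\mu(1)=0$, $k_\mu(\alpha)=(\alpha-1)D_\alpha(P\|Q)$ and $k_\mu(1-\alpha)=(\alpha-1)D_\alpha(Q\|P)$.

**Definition 1 (Profile).** A *profile* is a real function $\epsilon(\cdot)$ on a nonempty set $A\subset(1,\infty)$ with $\inf_A\epsilon>0$. A mechanism *satisfies* it if it is $(\alpha,\epsilon(\alpha))$-RDP for all $\alpha\in A$. We put $\omega=\sup A$ and let $\mathcal F$ be the set of loss laws with
$$k_\mu(\alpha)\le(\alpha-1)\epsilon(\alpha),\qquad k_\mu(1-\alpha)\le(\alpha-1)\epsilon(\alpha)\qquad(\alpha\in A).\tag{1}$$

**Definition 2 (Closed curve).** The *closed curve* of a profile is $K(s)=\sup_{\mu\in\mathcal F}k_\mu(s)$, for $1<s<\omega$.

The function $K$ is positive, finite and convex, and $K(1+)=0$. We write $\partial K(s)$ for its set of subgradients at $s$.

Let $U=\{(\beta,k,t):\beta>1,\ 0<k<(\beta-1)t\}$. If a loss law $\mu$ is not a point mass and $k_\mu$ is finite near $\beta>1$, then $(\beta,k_\mu(\beta),k_\mu'(\beta))\in U$ by strict convexity. The next lemma shows that a binary law touches the curve of $\mu$ at $\beta$ and is at least as private at every other order.

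**Lemma 1.** *Let $(\beta,k,t)\in U$, and let $\mu$ be a loss law with $k_\mu$ finite near $\beta$.*

*(a) Exactly one binary loss law $\nu=\nu(\beta,k,t)$ has $k_\nu(\beta)=k$ and $k_\nu'(\beta)=t$. Its atoms, its weights and $v(\beta,k,t):=k_\nu''(\beta)>0$ are smooth on $U$.*

*(b) If $k_\mu(\beta)=k$ and $k_\mu'(\beta)=t$, then $m_\nu(s)\le m_\mu(s)$ for all $s\notin[0,1]$. Moreover, $v<k_\mu''(\beta)$ unless $\mu=\nu$.*

*(c) Write $\langle f\rangle=\int f(z)e^{\beta z-k}d\mu$. For some $C$ that is independent of $\mu$ and locally bounded on $U$,*
$$\langle(z-t)^2\rangle\ge v-C\,|1-\langle1\rangle|-C\,|\langle z-t\rangle| .$$

*Proof.* (a) A binary loss law is determined by its atoms $z_\pm=\log x_\pm$, where $x_-<1<x_+$. Call their weights $q_\pm$. The moment $m(\beta)$ is the height at $1$ of the chord of $x^\beta$ over $[x_-,x_+]$.

Fix $x_+>e^{k/(\beta-1)}$. As $x_-$ falls from $1$ to $0$, this height rises strictly from $1$ to $x_+^{\beta-1}>e^k$. So exactly one $x_-$ gives $m(\beta)=e^k$, and it is continuous in $x_+$. The slope of $\log m$ at $\beta$ is then
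$$e^{-k}\big(q_+x_+^\beta\log x_++q_-x_-^\beta\log x_-\big).$$
As $x_+\downarrow e^{k/(\beta-1)}$ we have $x_-\to0$, and the slope tends to $k/(\beta-1)<t$. As $x_+\to\infty$ the slope tends to infinity, because $q_+x_+^\beta\ge e^k-1$ and the second term is bounded. Hence the slope $t$ is attained. Uniqueness and smoothness follow from Proposition 7(b) in the Appendix and the implicit function theorem.

(b) Let $\mathcal E=\operatorname{span}\{1,e^z,e^{\beta z},ze^{\beta z}\}$. By Proposition 7(a), a unique $w_s\in\mathcal E$ agrees with $e^{sz}$ in value and first derivative at $z_-$ and $z_+$. Put $r(s,z)=e^{sz}-w_s(z)$.

Fix $s<0$. The function $r(s,\cdot)$ has at most four zeros, counted with multiplicity, so the double zeros $z_\pm$ are all of them. It is positive as $z\to-\infty$. Hence $r(s,z)>0$ for $z\ne z_\pm$.

Now fix $z\neq z_\pm$. Interpolation is linear in the data, so $r(\cdot,z)$ is a nonzero combination of $e^{sz}$, $e^{sz_\pm}$ and $se^{sz_\pm}$. It therefore has at most four zeros. It vanishes at $0$ and $1$, and doubly at $\beta$, because members of $\mathcal E$ are their own interpolants. So it changes sign exactly at $0$ and $1$, and
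$$r(s,z)\ge0\quad(s\notin[0,1]),\qquad \partial_s^2r(\beta,z)>0 .$$
At $z=z_\pm$ both expressions vanish.

The laws $\mu$ and $\nu$ give equal integrals to members of $\mathcal E$. Therefore $m_\mu(s)-m_\nu(s)=\int r(s,\cdot)\,d\mu$ and $m_\mu''(\beta)-m_\nu''(\beta)=\int\partial_s^2r(\beta,\cdot)\,d\mu$, which proves (b).

(c) The nonnegative function $e^{-k}\partial_s^2r(\beta,z)$ can be written as
$$\big((z-t)^2-c_2-c_3(z-t)\big)e^{\beta z-k}-c_0-c_1e^z ,$$
with coefficients continuous on $U$. Integrating against $\nu$ gives $v=c_0+c_1+c_2$. Integrating against $\mu$ then gives $\langle(z-t)^2\rangle\ge v-c_2(1-\langle1\rangle)+c_3\langle z-t\rangle$. ∎

**Proposition 1 (Optimal RDP guarantee).** *If $1<\beta<\omega$ and $t\in\partial K(\beta)$, then $(\beta,K(\beta),t)\in U$ and $\nu(\beta,K(\beta),t)\in\mathcal F$. The curve $K$ is strictly convex.*

*An adaptive composition of mechanisms whose profiles have closed curves $K_1,\dots,K_n$, all defined at $\beta$, is $\big(\beta,\frac1{\beta-1}\sum_jK_j(\beta)\big)$-RDP. No smaller parameter holds for all such compositions.*

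*Proof.* Fix $\alpha\in A$ with $\alpha>\beta$. The integrals of $e^{\alpha z}+e^{(1-\alpha)z}$ are bounded over $\mathcal F$. So $\mathcal F$ is tight, and $e^{sz}$ and $ze^{sz}$ are uniformly integrable over $\mathcal F$, locally uniformly in $s\in[1,\alpha)$. The constraints (1) pass to weak limits by Fatou's lemma. Thus $\mathcal F$ is weakly compact, $k_\mu(s)$ and $k_\mu'(s)$ are jointly continuous, and the supremum $K(s)$ is attained.

Where $K$ is differentiable, a maximizer has $k_\mu'(s)=K'(s)$. Approaching $\beta$ from either side through such points gives maximizers at $\beta$ with slopes $K'(\beta-)$ and $K'(\beta+)$. Since $\mathcal F$ is convex, a mixture of the two is a maximizer with slope $t$. It is not a point mass, as $K(\beta)>0$. Lemma 1(b) now puts $\nu=\nu(\beta,K(\beta),t)$ in $\mathcal F$.

The strictly convex function $k_\nu$ lies between $K$ and its supporting line of slope $t$, so $K$ is strictly convex.

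Each mechanism is $(\beta,K_j(\beta)/(\beta-1))$-RDP by definition, and these parameters add. Independent runs of the binary maximizers attain the sum. ∎

For finitely many orders the closed curve has a finite description.

**Proposition 2 (Selected orders).** *Let $A=\{\alpha_1<\dots<\alpha_N\}$ and $\alpha_0=1$. For each $l\in\{1,\dots,N\}$ there is a binary law $\nu_l\in\mathcal F$ with $K=k_{\nu_l}$ on all of $(\alpha_{l-1},\alpha_l)$. It meets two of the $2N$ constraints (1) with equality, and these two equalities determine it among binary loss laws.*

*Proof.* By Proposition 7(b), any two of the constraints are both tight for at most one binary loss law. So the set $\mathcal B$ of binary laws in $\mathcal F$ with at least two tight constraints is finite.

Let $\beta\in(\alpha_{l-1},\alpha_l)$, and let $\nu$ be a binary maximizer at $\beta$. Suppose that no constraint is tight for $\nu$, except possibly the one at exponent $a$. By Proposition 7(b) and the inverse function theorem, a small perturbation of $\nu$ increases $m(\beta)$ and preserves $m(0)$, $m(1)$ and $m(a)$. The other constraints remain slack, which contradicts maximality. Hence $\nu\in\mathcal B$.

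By Proposition 1, distinct subgradients at $\beta$ give distinct binary maximizers. The interval $\partial K(\beta)$ is therefore a single point, and $K$ is continuously differentiable on $(\alpha_{l-1},\alpha_l)$. The map $\beta\mapsto\nu(\beta,K(\beta),K'(\beta))$ is continuous there and takes values in $\mathcal B$, so it is constant. ∎

Computing $K$ thus amounts to solving at most $\binom{2N}2$ systems of two equations in two unknowns. One discards the solutions that violate (1) and takes the maximum of the remaining curves.

## IV. Advanced Composition Theorem for RDP

Randomized response with log-odds $\eta$ has the binary loss law with atoms $\pm\eta$. Its divergence of order $s$, in either direction, is
$$d_s(\eta)=\frac1{s-1}\log\frac{\cosh((s-\frac12)\eta)}{\cosh(\eta/2)}=\frac1{s-1}\int_{1/2}^{s-1/2}\eta\tanh(u\eta)\,du .\tag{2}$$
This increases from $0$ to $\infty$ with $\eta$. The next lemma extends [1, Lemma 1] and its sharp form [10] to finite orders.

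**Lemma 2.** *Let $\eta$ solve $d_\alpha(\eta)=\epsilon$, and let $1<\beta\le\alpha$. Every $(\alpha,\epsilon)$-RDP mechanism is $(\beta,d_\beta(\eta))$-RDP, and this is best possible. Moreover,*
$$d_\beta(\eta)\le\beta\,\eta\tanh(\eta/2)\le\beta\big(\epsilon/\alpha+\epsilon^2/2\big).$$

*Proof.* For $A=\{\alpha\}$ there are two constraints, and randomized response meets both with equality. It is therefore the law $\nu_1$ of Proposition 2.

For $u\ge\frac12$, concavity gives $\tanh(u\eta)\le2u\tanh(\eta/2)$. Substituting in (2) gives the first inequality, which is known from [10].

For the second, put $a=\sinh(\eta/2)$ and $b=\cosh(\eta/2)$. For $u\ge\frac12$, convexity gives $\sinh(u\eta)\ge2ua$, so $\tanh(u\eta)\ge2ua/\sqrt{1+4u^2a^2}$. By (2),
$$y:=\frac{2a(\alpha-1)\epsilon}\eta\ \ge\ \sqrt{1+(2\alpha-1)^2a^2}-b .$$
Since $b^2=1+a^2$, this gives $4\alpha(\alpha-1)a^2\le2by+y^2$. Multiplying by $\eta/(4\alpha(\alpha-1)ab)$,
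$$\eta\tanh\frac\eta2\le\frac\epsilon\alpha+\frac{\alpha-1}\alpha\cdot\frac{\tanh(\eta/2)}\eta\,\epsilon^2\le\frac\epsilon\alpha+\frac{\epsilon^2}2 .\qquad∎$$

**Proposition 3 (Advanced composition).** *Let $f$ be an adaptive composition of mechanisms that are $(\alpha_j,\epsilon_j)$-RDP. Put*
$$\alpha=\min_j\alpha_j,\qquad\rho=\sum_j\Big(\frac{\epsilon_j}{\alpha_j}+\frac{\epsilon_j^2}2\Big).$$

*(a) $f$ is $(\beta,\beta\rho)$-RDP for all $1<\beta\le\alpha$.*

*(b) If $D,D'$ are adjacent and $q=\Pr[f(D')\in S]\ge e^{-\alpha^2\rho}$, then $\Pr[f(D)\in S]\le q\exp\big(2\sqrt{\rho\log(1/q)}\big)$.*

*(c) If $0<\log(1/\delta)\le(\alpha-1)^2\rho$, then $f$ is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta\big)$-DP.*

*Proof.* Part (a) follows by adding the bounds of Lemma 2. In (b), if $\log(1/q)\le\rho$, the right side is at least $1$. Otherwise apply probability preservation at order $\beta=\sqrt{\log(1/q)/\rho}$. For (c), convert (a) at order $\beta=1+\sqrt{\log(1/\delta)/\rho}$. ∎

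*Remark 1.* Part (a) says that RDP at one order implies truncated concentrated differential privacy [22]. Letting every $\alpha_j\to\infty$ in (b) recovers [1, Proposition 4], with the improved constant that follows from [9].

*Remark 2.* Take $1000$ mechanisms that are $(32,0.01)$-RDP, and $\delta=10^{-5}$. Then $\rho=0.3625$, and the composition is $(4.45,\delta)$-DP. Adding the parameters gives $(32,10)$-RDP. No conversion of that statement can give a value below $9.99$, since randomized response with $\eta=10$ satisfies it.

## V. The Optimal $(\epsilon,\delta)$ Guarantee

We number the rounds backwards, so that round $n$ is run first and round $1$ last. Round $j$ satisfies a prescribed profile for every value of the earlier outputs. Let $\mathcal F_j$ and $K_j$ be the class of loss laws and the closed curve of that profile.

Let $\delta^*(\epsilon')$ be the least $\delta$ for which every such composition is $(\epsilon',\delta)$-DP. Then
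$$\delta^*(\epsilon')=\sup\ \mathrm E\big(e^{L}-e^{\epsilon'}\big)_+,\qquad L=Z_n+\dots+Z_1 ,$$
where the supremum is over all processes in which the law of $Z_j$ given the past lies in $\mathcal F_j$.

The profiles are drawn from a fixed finite list. Constants $c,C>0$, and those implied by $O(\cdot)$, are independent of $n$ and of the assignment of profiles to rounds. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for all large $n$.

**Lemma 3.** *Suppose that near $\beta$ each closed curve $K$ in the list has a smooth majorant $G$ with $G(\beta)=K(\beta)$ and $G''(\beta)>0$. Let $G_j$ be the majorant for round $j$, and put*
$$H_j=\sum_{i\le j}G_i,\qquad v_j(s)=v\big(s,G_j(s),G_j'(s)\big),\qquad\Gamma_n=\sum_{j=2}^n\frac{v_j(\beta)}{2H_{j-1}''(\beta)} .$$
*Then, for all $\epsilon'$,*
$$\delta^*(\epsilon')\le C\exp\big(H_n(\beta)-(\beta-1)\epsilon'-\Gamma_n\big).$$

Without $C$ and $\Gamma_n$ this is the usual bound. The gain has a simple cause. By Lemma 1(c), a mechanism that uses its whole allowance at order $\beta$ has variance at least $v$ after tilting, so the total loss cannot be aimed exactly at $\epsilon'$.

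*Proof.* A smooth majorant touching the convex function $K$ at $\beta$ has $G'(\beta)\in\partial K(\beta)$. By Proposition 1 we can choose $h>0$ such that, on $[\beta-3h,\beta+3h]$, each $G$ is a smooth majorant with $G''>0$ and $(s,G(s),G'(s))\in U$. Let $J=[\beta-2h,\beta+2h]$.

*Step 1: one round.* Fix $\mu\in\mathcal F_j$ and $s\in J$. Put
$$y=z-G_j'(s),\qquad\langle f\rangle=\int fe^{sz-G_j(s)}d\mu,\qquad d=1-\langle1\rangle\ge0 .$$
For $|u|\le h$,
$$\langle e^{uy}\rangle\le\exp\big(G_j(s+u)-G_j(s)-uG_j'(s)\big)\le1+Cu^2 .$$
Taking $u=\pm h$ gives $\langle1+y^4\rangle\le C$. Using $e^{\pm uy}\ge1\pm uy$ gives $|\langle y\rangle|\le d/u+Cu$ for $0<u\le h$. So Lemma 1(c) yields
$$\langle y^2\rangle\ge v_j(s)-C_1(d+d/u+u).$$
For $\tau\ge C_1\max(1,1/h)$, choose $u=C_1/\tau$. Then $C_1(d+d/u)/(2\tau)\le d$, and hence
$$\Big\langle1-\frac{y^2}{2\tau}\Big\rangle\le1-\frac{v_j(s)}{2\tau}+\frac{C_1^2}{2\tau^2}.\tag{3}$$

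*Step 2: a potential.* Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ at $\beta$ and to $0$ outside $(\beta-h,\beta+h)$. Define
$$g_j=\frac{\psi v_j}{2H_{j-1}''},\qquad\Phi_j=H_j-\sum_{i=2}^jg_i,\qquad V_j(x)=\min_{s\in J}e^{sx+\Phi_j(s)} .$$
On $J$ we have $cj\le H_j''\le Cj$ and $H_j'''=O(j)$, while $g_j$, $g_j'$ and $g_j''$ are $O(1/j)$. We claim that for some $j_0$, all $j>j_0$, all $\mu\in\mathcal F_j$ and all $x$,
$$\int V_{j-1}(x+z)\,d\mu(z)\le e^{Cj^{-2}\log j}\,V_j(x).\tag{4}$$

Let $s$ attain the minimum in $V_j(x)$, and put $\ell(z)=e^{s(x+z)+\Phi_{j-1}(s)}$. Then $V_{j-1}(x+z)\le\ell(z)$, and
$$\int\ell f\,d\mu=V_j(x)\,e^{g_j(s)}\langle f\rangle .\tag{5}$$
If $\psi(s)=0$, taking $f=1$ proves (4).

Otherwise $s$ is interior to $J$, so $x=-\Phi_j'(s)$ and $x+z+\Phi_{j-1}'(s)=y+O(1/j)$. Put $\tau=H_{j-1}''(s)$.

When $|y|\le\sqrt j$, the point $s-y/\tau$ lies in $J$ if $j_0$ is large. Between $s$ and that point, $\Phi_{j-1}''=\tau+O(|y|+\log j)$. We bound the minimum in $V_{j-1}(x+z)$ by its value at $s-y/\tau$, and Taylor's formula gives
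$$\log\frac{V_{j-1}(x+z)}{\ell(z)}\le-\frac{y^2}{2\tau}+C(1+|y|^3)\frac{\log j}{j^2}.$$
The last term is bounded, and $e^{-a}\le1-a+a^2/2$ for $a\ge0$. Therefore
$$V_{j-1}(x+z)\le\ell(z)\Big(1-\frac{y^2}{2\tau}+C(1+y^4)\frac{\log j}{j^2}\Big).$$
When $|y|>\sqrt j$, the same inequality holds, because the bracket is at least $1$ once $C$ is large. Integrating, and using (5), (3) and $g_j(s)\le v_j(s)/(2\tau)$, we obtain (4).

*Step 3: iteration.* For $s\ge1$ we have $(e^x-1)_+\le e^{sx}$. Suppose that $j_0$ rounds remain and the loss so far is $\epsilon'+x$. The conditional mean of $(e^{L-\epsilon'}-1)_+$ is then at most $\min_{s\in J}e^{sx+H_{j_0}(s)}\le CV_{j_0}(x)$. The errors in (4) are summable, so
$$\delta^*(\epsilon')\le Ce^{\epsilon'}V_n(-\epsilon')\le Ce^{\epsilon'-\beta\epsilon'+\Phi_n(\beta)} .$$
Since $\Phi_n(\beta)=H_n(\beta)-\Gamma_n$, the lemma follows for $n\ge j_0$. For smaller $n$, $\Gamma_n$ is bounded and the usual bound suffices. ∎

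For smooth curves the lemma is tight, even when the rounds have different profiles.

**Proposition 4 (Optimal composition, heterogeneous).** *Suppose that the closed curves in the list are smooth near $\beta$. Define $H_j$, $v_j$ and $\Gamma_n$ with $G_j=K_j$, and let $\epsilon'=H_n'(\beta)$. Then*
$$\delta^*(\epsilon')\asymp\exp\big(H_n(\beta)-(\beta-1)\epsilon'-\Gamma_n\big).$$

*Proof.* Write $\nu_{j,s}=\nu(s,K_j(s),K_j'(s))$. By Proposition 1 this law lies in $\mathcal F_j$, so $K_j''(s)\ge v_j(s)>0$. Lemma 3 gives the upper bound. For the lower bound we steer the loss towards $\epsilon'$.

*The strategy.* The upper atom $z_j^+$ of $\nu_{j,\beta}$ exceeds $K_j'(\beta)$. Choose $h$ so that on $[\beta-2h,\beta+2h]$ every $K_j$ is smooth and $K_j'\le z_j^+-h$. Let $R_j$ be $\epsilon'$ minus the loss accumulated before round $j$. Define $s_j$ by $H_j'(s_j)=R_j$, so that $s_n=\beta$.

Fix a large constant $j_0$. In round $j>j_0$, use $\nu_{j,s_j}$ as long as $|s_j-\beta|\le h$. If this condition fails, stop releasing information and freeze $s_j$. Let $\mathcal G$ be the event that $|s_j-\beta|\le h$ for all $j\ge j_0$.

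On $\mathcal G$, use $\nu_{j,\beta}$ in the last $j_0$ rounds. With probability at least $c$ they all return their upper atoms, and then $L-\epsilon'\ge j_0h$.

*Change of measure.* Let $\tilde{\mathrm P}$ be the measure under which the law of each steered round is multiplied by $e^{s_jz-K_j(s_j)}$. Then
$$\delta^*(\epsilon')\ge c\,e^{\epsilon'}\,\tilde{\mathrm E}\big[1_{\mathcal G}e^{-W}\big],\qquad W=\sum_{j>j_0}\big(s_jZ_j-K_j(s_j)\big).\tag{6}$$
Put $\xi_j=Z_j-K_j'(s_j)$ in steered rounds, and $\xi_j=0$ after stopping. Under $\tilde{\mathrm P}$ these are bounded martingale differences, with conditional variance $v_j(s_j)$ in steered rounds.

The equation for $s_{j-1}$ reads $H_{j-1}'(s_{j-1})=H_{j-1}'(s_j)-\xi_j$. For large $j_0$ it has a solution within $2h$ of $\beta$, and
$$s_{j-1}-s_j=-\xi_j/H_{j-1}''(s_j)+O(j^{-2}).$$
Doob's inequality gives $\tilde{\mathrm E}\max_{i\ge j}(s_i-\beta)^2\le C/j$, with $C$ independent of $j_0$. Hence $\tilde{\mathrm P}(\mathcal G)\ge3/4$ for large $j_0$.

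*The cost.* Put $\Lambda_j=s_jR_j-H_j(s_j)$. On $\mathcal G$ we have $s_jZ_j-K_j(s_j)=\Lambda_j-\Lambda_{j-1}+b_j$, where
$$b_j=H_{j-1}(s_j)-H_{j-1}(s_{j-1})-(s_j-s_{j-1})H_{j-1}'(s_{j-1})=\frac{\xi_j^2}{2H_{j-1}''(s_j)}+O(j^{-2}).$$
In the sum over steered rounds, replacing $\xi_j^2$ by $v_j(s_j)$ changes it by a martingale of variance $O(\sum j^{-2})$. Then replacing $s_j$ by $\beta$ changes it by $O(\sum|s_j-\beta|/j)$, whose mean is $O(\sum j^{-3/2})$. Both errors are bounded in mean.

By Markov's inequality, with $\tilde{\mathrm P}$-probability at least $1/2$ the event $\mathcal G$ holds and $W\le\Lambda_n+\Gamma_n+C$. Since $\Lambda_n=\beta\epsilon'-H_n(\beta)$, (6) completes the proof. ∎

We now let all rounds share one arbitrary profile, with no smoothness assumed. Put $t_-=K'(1+)$ and $t_+=K'(\omega-)$, and define
$$I(t)=\sup_{1<s<\omega}\big(st-K(s)\big),\qquad B_n(t)=e^{-n(I(t)-t)} .$$
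The inequality $(e^x-1)_+\le e^{sx}$ gives $\delta^*(nt)\le B_n(t)$.

Since $K$ is strictly convex, each $t\in(t_-,t_+)$ lies in $\partial K(\beta)$ for exactly one $\beta=\beta(t)$. The function $\beta(\cdot)=I'$ is continuous and nondecreasing, and hence differentiable almost everywhere. Write $\nu^t=\nu(\beta,K(\beta),t)$ and $v(t)=v(\beta,K(\beta),t)$.

**Proposition 5 (Optimal composition, arbitrary profile).**

*(a) If $t\in(t_-,t_+)$ and $I''(t)$ exists, then*
$$\delta^*(nt)=n^{-\gamma+o(1)}B_n(t),\qquad\gamma=\tfrac12v(t)I''(t)\in[0,\tfrac12].$$

*(b) If $t\in(t_-,t_+)$ and $K$ is smooth near $\beta$, then $\delta^*(nt)\asymp n^{-\gamma}B_n(t)$, with $\gamma=v(t)/(2K''(\beta))>0$.*

*(c) If $t$ is interior to some $\partial K(\beta)$, or if $\omega<\infty$ and $t\ge t_+$, then $\delta^*(nt)\asymp B_n(t)$.*

*Proof.* Part (b) is Proposition 4, since here $\Gamma_n=\gamma\log n+O(1)$.

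*Upper bounds.* In (c), and in (a) when $I''(t)=0$, the bound $B_n(t)$ suffices. Suppose $I''(t)>0$. As $\partial K$ is the inverse of $I'$,
$$K(\beta+u)=K(\beta)+tu+\frac{u^2}{2I''(t)}+o(u^2).$$
Comparing with $k_{\nu^t}\le K$ gives $\gamma\le\frac12$. For any $\kappa>1/I''(t)$, the parabola $K(\beta)+tu+\kappa u^2/2$ is a local majorant. Lemma 3 then gives $\delta^*(nt)\le Cn^{-v(t)/(2\kappa)}B_n(t)$, and we let $\kappa$ decrease to $1/I''(t)$.

*Lower bounds for $t<t_+$.* Use the strategy of Proposition 4 with $y_j=R_j/j$, $s_j=\beta(y_j)$ and the law $\nu^{y_j}$. Stop when $|y_j-t|>h$, and use $\nu^t$ in the last $j_0$ rounds. Here $h$ is so small that $[t-h,t+h]\subset(t_-,t_+)$ and $t+2h$ is below the upper atom of $\nu^t$. Then (6) holds.

With $\xi_j=Z_j-y_j$ we have $y_{j-1}=y_j-\xi_j/(j-1)$, so the stopped sequence $y_j$ is a martingale under $\tilde{\mathrm P}$. If $\bar v$ is the maximum of $v$ on $[t-h,t+h]$, then
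$$\tilde{\mathrm E}(y_j-t)^2\le\frac{\bar v}{j-1},\qquad\tilde{\mathrm P}(\mathcal G^c)\le\frac{\bar v}{h^2(j_0-1)} .$$
Put $\Delta(y)=I(y)-I(t)-\beta\cdot(y-t)\ge0$. Since $K(s_j)=s_jy_j-I(y_j)$,
$$s_jZ_j-K(s_j)=I(t)+\beta\cdot(Z_j-t)+(s_j-\beta)\xi_j+\Delta(y_j).$$
On $\mathcal G$ we have $\sum_{j>j_0}(Z_j-t)=j_0(t-y_{j_0})=O(1)$. Hence on $\mathcal G$
$$W=nI(t)+O(1)+X_1+X_2,\qquad X_1=\sum(s_j-\beta)\xi_j,\quad X_2=\sum\Delta(y_j),$$
with sums over the steered rounds. If $t$ is interior to $\partial K(\beta)$ and $h$ is small, then $X_1=X_2=0$, and (6) proves (c).

For (a), fix $\theta\in(0,1)$. Take $h$ so small that $\bar v\Delta(y)\le(\gamma+\theta)(y-t)^2$ and $|\beta(y)-\beta(t)|\le C|y-t|$ for $|y-t|\le h$. Then
$$\tilde{\mathrm E}X_1^2\le C\log n,\qquad\tilde{\mathrm E}X_2\le(\gamma+\theta)\log n .$$
By Markov's inequality, $X_2\le(1+\theta)(\gamma+\theta)\log n$ with probability at least $\theta/2$. Take $j_0$ with $\tilde{\mathrm P}(\mathcal G^c)\le\theta/4$. For large $n$, with probability at least $\theta/8$, the event $\mathcal G$ holds and
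$$W\le nI(t)+\big((1+\theta)(\gamma+\theta)+\theta\big)\log n .$$
As $\theta$ is arbitrary, (6) proves (a).

*Lower bound for $\omega<\infty$ and $t\ge t_+$.* Put $k=K(\omega-)$, so that $I(t)=\omega t-k$. Strict convexity gives $(\omega,k,t_+)\in U$. The law $\nu(\omega,k,t_+)$ is the limit of $\nu^y$ as $y\uparrow t_+$, so it lies in $\mathcal F$. Use it for $n-1$ rounds, with total loss $L'$.

If $L'\le nt$, finish with the binary loss law that has mass $c_0e^{-\omega z}$ at $z=nt+1-L'$. Its other atom has likelihood ratio in $[1-c_0,1]$, so $m(\omega)\le1+c_0$ and $m(1-\omega)\le(1-c_0)^{1-\omega}$. For a small $c_0$ independent of $z$, this law is $(\omega,\inf_A\epsilon)$-RDP and thus lies in $\mathcal F$. Therefore
$$\delta^*(nt)\ge c\,e^{(1-\omega)nt}\,\mathrm E\big[e^{\omega L'}1_{L'\le nt}\big]=c\,e^{-k}B_n(t)\,\tilde{\mathrm P}(L'\le nt),$$
where $\tilde{\mathrm P}$ is now the tilt by $e^{\omega L'}$. Under it, $L'$ is a sum of $n-1$ independent, identically distributed terms with mean $t_+\le t$. By the central limit theorem, the last probability is at least $1/3$ for large $n$. ∎

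**Corollary 1 (Finitely many orders).** *In the setting of Proposition 2, let $T_l=\big(k_{\nu_l}'(\alpha_{l-1}),\,k_{\nu_l}'(\alpha_l)\big)$.*

*(a) If $t\in T_l$, then $\delta^*(nt)\asymp n^{-1/2}B_n(t)$. Up to a constant factor, $n$ independent runs of $\nu_l$ are the worst case.*

*(b) If $t>t_-$ lies outside the closures of all the $T_l$, then $\delta^*(nt)\asymp B_n(t)$.*

*Proof.* For $t\in T_l$ we have $\nu^t=\nu_l$ and $v(t)=K''(\beta)$, so Proposition 5(b) applies with $\gamma=\frac12$. For independent runs, the total loss tilted at $\beta$ is an affine image of a binomial variable and has mean $nt$. By Stirling's formula it has an atom of mass at least $c/\sqrt n$ in $[nt+1,nt+C]$. This gives $\delta\ge cn^{-1/2}B_n(t)$. Part (b) is Proposition 5(c). ∎

## VI. Basic Mechanisms

Suppose that the profile is the whole RDP curve of one of the three mechanisms in [1, Table II]. The loss law $\mu$ of that mechanism's worst-case pair satisfies $k_\mu(s)=k_\mu(1-s)$. So $K=k_\mu$, which is smooth.

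**Randomized response.** Here $\mu$ is binary and $\gamma=\frac12$, in agreement with [12].

**Laplace and Gaussian noise.** Here $\mu$ is not binary, so Lemma 1(b) gives $0<\gamma<\frac12$.

For example, the Gaussian curve with $\sigma=1$ is $K(s)=s(s-1)/2$. At $\beta=2$ and $t=3/2$, the atoms of $\nu^t$ are approximately $-0.377$ and $1.867$, and $v\approx0.69$. Thus
$$\delta^*(3n/2)\asymp n^{-\gamma}e^{-n/2},\qquad\gamma\approx0.345 .$$
Standard RDP accounting gives a bound of order $e^{-n/2}$. The Gaussian mechanism itself has $\delta\asymp n^{-1/2}e^{-n/2}$ by [17].

**Mixed compositions.** Let half of the rounds have the Gaussian profile and half have the profile of randomized response. The rounds $j>n/2$ contribute only $O(1)$ to $\Gamma_n$. So $e^{-\Gamma_n}$ is of order $n^{-\gamma}$ if the Gaussian profiles come last, and of order $n^{-1/2}$ if they come first. Unlike the bound of [13], the optimal guarantee depends on the order of the rounds.

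## VII. Discussion

**Comparison with existing methods.** From a profile, one could previously either add and then convert, or convert and then compose. The second route replaces $\mathcal F$ by a dominating pair [5]. A pair $(P,Q)$ *dominates* a loss law $\mu$ if $\sup_S\,(P(S)-xQ(S))\ge\int(e^z-x)_+\,d\mu$ for all $x>0$. The next proposition limits every implementation of either route. We write $\delta(\epsilon')$ for the exact $\delta$ of a given mechanism.

**Proposition 6.** *Let $t\in(t_-,t_+)$ and let $n$ be large.*

*(a) Some mechanism satisfying the profile $n\epsilon(\cdot)$ has $\delta(nt)\ge cB_n(t)$.*

*(b) If $A$ is finite and $\beta(t)\notin A$, some such mechanism has $\delta(nt)\ge e^{cn}B_n(t)$.*

*(c) Suppose that the pair given by $\nu^t$ does not dominate all of $\mathcal F$. Then the $n$-fold product of any pair that does has $\delta(nt)\ge e^{cn}B_n(t)$.*

*Proof.* (a) Put $t'=t+1/n$, $\beta'=\beta(t')$ and $k=K(\beta')$. The $n$-fold convolution of $\nu^{t'}$ satisfies $n\epsilon(\cdot)$. By Lemma 1(b), so does $\nu(\beta',nk,nt')$.

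The lower atom of this law contributes at most $1$ to $m(\beta')=e^{nk}$, and between $-1$ and $0$ to $m'(\beta')=nt'e^{nk}$. So its upper atom $z$, of weight $q$, has $nt'\le z\le nt'+o(1)$ and $qe^{\beta'z}\ge e^{nk}-1$. Hence
$$\delta(nt)\ge q(e^z-e^{nt})\ge ce^{nt-nI(t')}\ge c'B_n(t).$$

(b) Let $\lambda=\max\{0,\max_{\alpha\in A}(\alpha-1)(t-\epsilon(\alpha))\}$ and $p=\frac12e^{-\omega-n\lambda}$. Take the binary loss law with mass $pe^{-z}$ at $z=nt+1$. For $\alpha\in A$ it has
$$m(\alpha)\le1+\tfrac12e^{n(\alpha-1)\epsilon(\alpha)},\qquad m(1-\alpha)\le2^{\alpha-1}.$$
So it satisfies $n\epsilon(\cdot)$ for large $n$, and it has $\delta(nt)\ge(1-e^{-1})p$.

The strictly concave function $(s-1)t-K(s)$ attains its maximum $I(t)-t$ at $\beta(t)\notin A$. Its limit at $1$ is $0$, and its limit at $\alpha\in A$ is at least $(\alpha-1)(t-\epsilon(\alpha))$. Hence $\lambda<I(t)-t$.

(c) If $P$ is not absolutely continuous with respect to $Q$, then $\delta(nt)\to1$. Otherwise let $X=dP/dQ$. We have $\mathrm E_Q(X-x)_+\ge\int(e^z-x)_+\,d\nu^t$ for all $x>0$, and by hypothesis the inequality is strict on some interval. The identity
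$$X^s=s(s-1)\int_0^\infty x^{s-2}(X-x)_+\,dx$$
gives $\log\mathrm E_QX^s>k_{\nu^t}(s)$ for all $s>1$.

Since $t$ is below the upper atom of $\nu^t$, the supremum of $(s-1)t-\log\mathrm E_QX^s$ over $s\ge1$ is attained, and it is finite and continuous near $t$. It is therefore smaller than $\sup_{s\ge1}((s-1)t-k_{\nu^t}(s))=I(t)-t$. The claim follows from Cramér's theorem, applied to $\delta(nt)\ge(1-e^{-1})\,P^{\otimes n}\big(\sum_i\log X_i\ge nt+1\big)$. ∎

The hypothesis of (c) holds for every finite profile and for the Gaussian curve, since $\mathcal F$ then contains laws with arbitrarily large losses.

**Scope.** Propositions 1–3 hold for every $n$ and contain no unspecified constants. Propositions 4 and 5 concern fixed profiles and a total budget linear in $n$, and we have not computed their constants. All optimality claims refer to bounds that use only the profiles. An accountant that knows the actual loss distributions can do better.

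## VIII. Conclusions and Open Questions

The RDP parameters of the parts of a composition imply more than their sum does.

- Binary mechanisms are the worst case at every order. With finitely many reported orders, one such mechanism covers each gap between them.
- The advanced composition theorem extends to RDP of a single finite order, with $\epsilon/\alpha+\epsilon^2/2$ in place of $\epsilon^2/2$.
- For almost every budget in the range considered, the optimal $\delta$ is the Chernoff bound of the closed curve times $n^{-\gamma+o(1)}$, with an explicit $\gamma\in[0,\frac12]$.

Two questions remain.

- Can the potential of Lemma 3 be turned into a practical accountant with explicit constants?
- At the finitely many values of $t$ omitted from Corollary 1, the exponent switches between $0$ and $\frac12$. What is the prefactor there?

## Appendix: Zeros of Exponential Polynomials

The following facts are classical [15]. We include their short proofs.

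**Proposition 7.**

*(a) Let $c_i$ be distinct reals and $d=\sum_id_i$. A nonzero function $\sum_ip_i(x)e^{c_ix}$, where each $p_i$ is a polynomial of degree less than $d_i$, has at most $d-1$ real zeros, counted with multiplicity. Consequently, Hermite interpolation with $d$ conditions has a unique solution among such functions.*

*(b) Fix four real exponents, where a repeated exponent stands for the value and the derivative there. A positive measure on two points is determined by the four corresponding values of $m(s)=q_-e^{sz_-}+q_+e^{sz_+}$. The map from $(q_\pm,z_\pm)$ to these values has a nonsingular Jacobian.*

*Proof.* (a) The case $d=1$ is clear. Multiplying by $e^{-c_1x}$ and differentiating lowers $d$ by one. If the result vanishes identically, the original function has no zeros. Otherwise Rolle's theorem shows that at most one zero is lost, and induction applies. The interpolation map is then an injective linear map between spaces of dimension $d$.

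(b) The difference of two such functions $m$ is a combination of at most four exponentials. If it has four zeros, it vanishes identically by (a), and the two measures coincide.

A vector $(\dot q_\pm,\dot z_\pm)$ in the kernel of the Jacobian gives a function $\sum_\pm(\dot q_\pm+sq_\pm\dot z_\pm)e^{sz_\pm}$ with four zeros. By (a) this function vanishes identically, so the vector is zero. ∎
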